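# Ancestor regression with unsynchronized clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the clocks of several time series can disagree before their causal ancestors can no longer be found with error control. For linear structural vector autoregressive models of unknown order, we give a necessary and sufficient condition for every model and every pair of series. With $T$ observations per series, the tolerable clock error is bounded, logarithmic in $T$, or any fixed fraction of $T$ below one. We determine it exactly in the first case and up to an additive constant in the second. The third case comes from non-Gaussian innovations. A single procedure, based on a two-sided version of ancestor regression, attains all these thresholds while controlling the family-wise error rate asymptotically. Feedback is allowed, and faithfulness is not assumed.

## 1 Introduction

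Schultheiss, Ulmer and Bühlmann (2024) adapt ancestor regression to structural vector autoregressive (SVAR) models and obtain asymptotic control of false causal discoveries. They analyze the Old Faithful data twice, the second time after shifting one series by a step. The instantaneous findings change, but the summary graph does not. Such stability is desirable, since sensor latencies, reporting lags and dating errors shift series by unknown amounts.

It does not hold in general. Let $x_{t,1}=\epsilon_{t,1}$ and $x_{t,2}=x_{t,1}+\epsilon_{t,2}$, with i.i.d. centered uniform innovations. If the first series is recorded one step late, the lag-one ancestor regression for target 1 with the cubic nonlinearity gives series 2 the coefficient $\mathbb E[\epsilon^4]/(2\mathbb E[\epsilon^2])>0$. The reported arrow is reversed. This leads to our question: *how large a clock error can a causal discovery survive?*

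### 1.1 Our contribution

We associate with each pair of series a function $\Delta_k^j$, computed from two-sided least squares regressions. Suppose the clocks disagree by at most $D$ steps. We show that $k$ can be detected as an ancestor of $j$, by any method with error control, if and only if
$$\sqrt T\,\Delta_k^j(2D)\to\infty .$$
Theorem 5 turns this condition into three explicit regimes. In the example above, the correct arrow can be found even if only one percent of the records overlap. For Gaussian models, the tolerance is at most logarithmic.

The closest earlier work is Peters, Janzing and Schölkopf (2013). They use independent noise to obtain identifiability under unknown delays, and they give an algorithm for systems without feedback. Shajarisales et al. (2015) give a delay-robust criterion for deterministic bivariate systems, and Trouleau et al. (2021) use cumulants for Hawkes processes with perturbed time stamps. Smirnov et al. (2017) and Anderson, Deistler and Dufour (2019) study how dating errors and filters distort Granger causality. We add error control that is uniform over delays growing with $T$, together with a matching impossibility result. To our knowledge, neither was available.

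The result also says something new for $D=0$. Schultheiss et al. (2024, Theorem 2) describe the ancestors that their method misses. We describe those that every uniformly valid method must miss, and we detect all others. For independent observations with partly Gaussian noise, the corresponding equivalence classes were studied by Hoyer et al. (2008).

### 1.2 Structural vector autoregressive model with clock errors

The dimension $d$ is fixed. The stationary process $\mathbf x_t\in\mathbb R^d$ satisfies
$$\mathbf x_t=\sum_{\tau=0}^p\mathbf B_\tau\mathbf x_{t-\tau}+\boldsymbol\epsilon_t \tag{1}$$
under the following assumptions.

**(A1)** The $\epsilon_{t,j}$ are mutually independent and centered, with variance $\sigma_j^2\in(0,\infty)$ and a law that does not depend on $t$.

**(A2)** The graph of $\mathbf B_0$ is acyclic.

**(A3)** $\det(I-\sum_\tau\mathbf B_\tau\zeta^\tau)\ne0$ for all complex $|\zeta|\le1$.

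Put $e_{t,j}=\epsilon_{t,j}/\sigma_j$ and
$$\Phi(\zeta)=\sum_\tau\Phi_\tau\zeta^\tau=\operatorname{diag}(\sigma)^{-1}\Big(I-\sum_\tau\mathbf B_\tau\zeta^\tau\Big),\qquad \Psi(\zeta)=\sum_{\tau\ge0}\Psi_\tau\zeta^\tau=\Phi(\zeta)^{-1}.$$
With the lag operator $L$, we have $\Phi(L)\mathbf x_t=\mathbf e_t$ and $\mathbf x_t=\Psi(L)\mathbf e_t$. For $k\neq l$, there is an edge $k\to l$ if $\Phi_{lk}\not\equiv0$. This graph may have cycles. We write $\mathrm{AN}(j)$ for the set of $k\ne j$ with a directed path to $j$, and $Q$ for the set of series with non-Gaussian innovations.

We observe only
$$y_{t,k}=x_{t-\delta_k,k},\qquad t=1,\dots,T,\qquad \delta\in\{0,\dots,D\}^d .$$
The delays $\delta$ are unknown, and the bound $D=D_T$ is known. The records are required to overlap:

**(A4)** $D_T\le(1-\eta)T$ for a fixed $\eta>0$.

The order $p$ is unknown too. Fix $M>15$, which exceeds the Gaussian sixth moment. Let $\mathcal M_T$ consist of the models with (A1)–(A3), order $p\le\log^2T$, and
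$$\max_{|\zeta|\le1}\|\Phi(\zeta)\|<M,\qquad \max_{|\zeta|\le1}\|\Psi(\zeta)\|<M,\qquad \max_j\mathbb E[e_{t,j}^6]<M. \tag{2}$$
Every fixed model with sixth moments belongs to $\mathcal M_T$ once $M$ and $T$ are large. Throughout, $P_0$ is a fixed model satisfying (A1)–(A3) and (2), and $\alpha\in(0,1)$.

**Definition 1.** Tests $\varphi_T$ of the hypothesis $k\notin\mathrm{AN}(j)$ have *level* $\alpha$ if $\limsup_T\sup\mathbb E[\varphi_T]\le\alpha$. The supremum runs over all delays and all models in $\mathcal M_T$ that satisfy the hypothesis. Their *power* is $\pi_T=\min_\delta\mathbb E_{P_0,\delta}[\varphi_T]$. We call $k$ a *detectable* ancestor of $j$ if some tests of level $\alpha$ have $\pi_T\to1$.

### 1.3 Identifying AN via two-sided regression

Ancestor regression for time series adjusts for the past. Without a common clock, we do not know which observations are past. We therefore let $z_{t,k}$ be the least squares residual of $x_{t,k}$ versus *all* other $x_{s,l}$, including future ones. Shifting the series against each other only relabels these residuals. Adjustment at all leads and lags is familiar from undirected graphical models (Dahlhaus, 2000).

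For $k\ne j$, write
$$k\Rightarrow j\quad\text{if there is an } l\in Q \text{ with }\Phi_{lk}\not\equiv0\text{ and }\Psi_{jl}\not\equiv0 .$$
In words, a non-Gaussian innovation of $k$ or of one of its children reaches $j$. This implies $k\in\mathrm{AN}(j)$.

**Theorem 1.** *Assume (A1)–(A3) and let $k\neq j$. Then $z_{t,k}$ is independent of $x_{s,j}$ for every $s$ if and only if $k\not\Rightarrow j$. In particular, if $k\notin\mathrm{AN}(j)$ and $f(x_{s,j})$ is square integrable, then*
$$\mathbb E[z_{t,k}f(x_{s,j})]\big/\mathbb E[z_{t,k}^2]=0\qquad\forall s,t .$$

This ratio is the coefficient of $x_{t,k}$ when $f(x_{s,j})$ is regressed on the whole process. For independent observations, the independence for non-ancestors was noted by Schultheiss and Bühlmann (2023). We will test the independence itself, since the coefficient can vanish for every $f$ although $k\Rightarrow j$. This happens in the introductory example.

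#### Adversarial setups

Let $S$ be a nonempty proper subset of the series and $N$ its complement. Call $S$ *closed* if there are no $a\in N$ and $b\in S$ with $a\Rightarrow b$. Theorem 1 gives no evidence that any edge enters a closed set. The remaining evidence lies in the two-sided least squares regression of Sims (1972),
$$\mathbf x_{t,N}=\sum_{h\in\mathbb Z}\Gamma^S_h\,\mathbf x_{t+h,S}+\mathbf u_t . \tag{3}$$
If no edge enters $S$, then $\Gamma_h^S=0$ at all leads $h>0$. Define
$$\Delta_S(n)=\max_{h>n}\max_{a,b}\big|(\Gamma_h^S)_{ab}\big|,\qquad \Delta_k^j(n)=\min\{\Delta_S(n):S\text{ closed},\ j\in S,\ k\notin S\},$$
with $\min\emptyset=\infty$. Thus $\Delta_k^j=\infty$ exactly when there is a chain $k\Rightarrow\cdots\Rightarrow j$.

**Theorem 2.** *There is a constant $C$, depending on $P_0$ and $M$, such that all tests of level $\alpha$ satisfy*
$$\pi_T\le\alpha+C\sqrt T\,\Delta_k^j(2D_T)+o(1).$$
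*Moreover, $\limsup\pi_T<1$ along every subsequence on which $\sqrt T\Delta_k^j(2D_T)$ is bounded.*

The proof builds a rival SVAR in which no edge enters $S$. The argument $2D$ appears because the true clocks may be off by $D$ in one direction and the rival's clocks by $D$ in the other.

## 2 Estimation from data and asymptotics

When $D$ is of order $T$, we cannot regress on every possible shift. We first align the series roughly by their cross-covariances. This may fail for weakly correlated series. However, the proof shows that series which cannot be aligned can be left out of the regression.

Let $m=\lceil\log^4T\rceil$. In the spirit of Székely, Rizzo and Bakirov (2007), we measure dependence by
$$R(U,V)=\int\Big|\mathbb E e^{i\theta U+i\theta'V}-\mathbb Ee^{i\theta U}\,\mathbb Ee^{i\theta'V}\Big|\,d\mathcal N(0,I_2)(\theta,\theta').$$
It vanishes exactly when $U$ and $V$ are independent. All averages and regressions below use every $t$ for which the required observations exist.

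> **Algorithm 1 (two-sided ancestor regression).**
>
> 1. For $a<b$, let $\hat h_{ab}=-\hat h_{ba}$ maximize the absolute value of the average of $y_{t,a}y_{t+h,b}$ over $|h|\le D+m$. Join $a$ and $b$ if this maximum exceeds $T^{-1/7}$.
> 2. Choose a spanning forest of the resulting graph. For $b$ in the component $\mathcal C(a)$ of $a$, let $\hat o_{ab}$ be the sum of the $\hat h$ along the path from $a$ to $b$.
> 3. Let $\hat z_{t,a}$ be the least squares residual of $y_{t,a}$ versus all $y_{t+\hat o_{ab}+s,b}$ with $b\in\mathcal C(a)$, $|s|\le dm$ and $(s,b)\ne(0,a)$.
> 4. For $a\neq b$, return $\hat R_{ab}=\max_{|h|\le D+m}(n_h/T)\hat R_{ab,h}$. Here $\hat R_{ab,h}$ is $R$ evaluated at the empirical law of the $n_h$ available pairs $(\hat z_{t,a},y_{t+h,b})$, and is zero if $n_h=0$.

We write $\tilde O$ and $\tilde O_p$ for bounds up to a fixed power of $\log T$.

**Theorem 3.** *Assume (A4). Uniformly over $\mathcal M_T$ and all delays,*
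$$\hat R_{ab}=\tilde O_p(T^{-1/7})\qquad\text{whenever }a\not\Rightarrow b .$$
*If $a\Rightarrow b$ in $P_0$, there is a $c>0$ with $\min_\delta\mathbb P_{P_0,\delta}(\hat R_{ab}>c)\to1$.*

## 3 Inferring effects in networks

### 3.1 Summary time graph

We combine the two kinds of evidence by testing, for each set $S$, the hypothesis that no edge enters it.

> **Algorithm 2 (summary graph).** Put $c_\alpha=2M^2\sqrt{d^3/\alpha}$.
>
> 1. Reject each nonempty proper set $S$ for which $\hat R_{ab}>T^{-1/8}$ for some $a\notin S$, $b\in S$.
> 2. If $D\le m$, then for each $S$ and $a\notin S$, regress $y_{t,a}$ versus all $y_{t+h,b}$ with $b\in S$ and $|h|\le2m$. Call the coefficients $\hat\gamma^S_{ab,h}$. Also reject $S$ if $|\hat\gamma^S_{ab,D+i}|>c_\alpha i/\sqrt T$ for some $a,b$ and $1\le i\le 2m-D$.
> 3. Let $\widehat{\mathrm{AN}}(j)$ consist of all $k\ne j$ such that every $S$ with $j\in S$ and $k\notin S$ is rejected.

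For $D>m$, no enumeration of sets is needed. The output is then the transitive closure of the relation $\hat R_{ab}>T^{-1/8}$.

**Theorem 4.** *Assume (A4). Then*
$$\limsup_{T\to\infty}\ \sup_{\mathcal M_T}\ \max_\delta\ \mathbb P\big(\exists j:\widehat{\mathrm{AN}}(j)\not\subseteq\mathrm{AN}(j)\big)\le\alpha .$$
*If $\sqrt T\Delta_k^j(2D_T)\to\infty$ in $P_0$, then $\min_\delta\mathbb P_{P_0,\delta}\big(k\in\widehat{\mathrm{AN}}(j)\big)\to1$.*

### 3.2 The tolerable clock error

The matrix function $H_S(\zeta)=\sum_h\Gamma_h^S\zeta^{-h}$ is rational. Let $\rho_S$ be the largest modulus of a pole of its entries in the open unit disc. Let $\nu_S$ be the highest order of a pole with that modulus. If there is no pole in the disc, put $\rho_S=\nu_S=0$. Let $(\rho,\nu)$ be the lexicographic minimum of $(\rho_S,\nu_S)$ over the closed sets with $j\in S$ and $k\notin S$, if there are any.

**Theorem 5.** *Assume (A4). In $P_0$, the series $k$ is a detectable ancestor of $j$ if and only if $\sqrt T\Delta_k^j(2D_T)\to\infty$. Algorithm 2 then detects it. Exactly one of the following cases applies.*

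*(a) There is a chain $k\Rightarrow\cdots\Rightarrow j$. Then $k$ is detectable for every $D_T$ allowed by (A4).*

*(b) There is no such chain and $\rho>0$. Then $k$ is detectable if and only if*
$$\frac{\log T+2(\nu-1)\log\log T}{4\log(1/\rho)}-D_T\to\infty .$$

*(c) There is no such chain and $\rho=0$. Then $k$ is detectable if and only if $2D_T<\nu$ for all large $T$.*

Case (a) can usually be read from the graph.

**Proposition 1.** *(i) If every edge has an endpoint in $Q$, all ancestral relations fall under (a). This holds, in particular, if at most one series has Gaussian innovations.*

*(ii) Suppose $\Psi_{jl}\not\equiv0$ for all $l\in\mathrm{AN}(j)$. Then $k\in\mathrm{AN}(j)$ falls under (a) if and only if $k\in Q$ or $k$ has a child in $Q\cap(\mathrm{AN}(j)\cup\{j\})$.*

### 3.3 Example

Consider
$$x_{t,1}=a\,x_{t-1,1}+\epsilon_{t,1},\qquad x_{t,2}=b\,x_{t-1,1}+\epsilon_{t,2},$$
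with unit innovation variances, $|a|<1$ and $b\ne0$. If either innovation is non-Gaussian, the edge $1\to2$ falls under (a). If both are Gaussian, $S=\{2\}$ is closed and
$$H_S(\zeta)=\frac{b}{(1+a^2+b^2)\zeta-a\zeta^2-a}.$$

For $a=0$, we are in case (c) with $\nu=1$, so one step of uncertainty is already too much.

For $a\ne0$, we are in case (b) with $\nu=1$ and $\rho+1/\rho=(1+a^2+b^2)/|a|$. With $a=b=1/2$, the threshold is about $0.26\log T$. Each further step of clock error multiplies the critical sample size by $\rho^{-4}\approx47$.

## 4 Discussion

### 4.1 Outlook: Calibration and other clock models

Our results are asymptotic. The cutoffs were chosen to keep the proofs short, and we have not studied finite-sample performance. Applications would need a calibration of $\hat R_{ab}$ and a data-driven replacement for $c_\alpha$.

The lower bound uses rival models whose order grows with $T$. It does not apply if a fixed bound on the order is known. Drifting clocks, hidden series and records without overlap are not covered.

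### 4.2 Conclusion

An SVAR offers two kinds of evidence about ancestry. Evidence from time order decays at least geometrically with the uncertainty about the clocks. Evidence from non-Gaussian innovations survives as long as a fixed fraction of the records overlaps. Theorem 5 shows that together they account for every detectable ancestor.

## A Proofs

### A.1 Additional notation

Put $q=\log^2T$. The constant $C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\circ$ for its maximum over the unit circle.

Label the series so that $\mathbf B_0$ is strictly lower triangular. Then $\Phi_0$ and $\Psi_0$ are lower triangular with positive diagonals. The *predecessors* of $(t,l)$ are the pairs $(s,i)$ with $s<t$, or with $s=t$ and $i<l$.

Up to the factor $2\pi$, the spectral density of $\mathbf x$ is $F(\zeta)=\Psi(\zeta)\Psi(1/\zeta)^\top$. Under (2), its eigenvalues on the unit circle lie in $[M^{-2},M^2]$. The same therefore holds for the covariance matrix of any finite collection of distinct $x_{t,k}$.

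In (3), $H_S=F_{NS}F_{SS}^{-1}$. The residual $\mathbf u$ has spectral density $F_{NN}-F_{NS}F_{SS}^{-1}F_{SN}$, which obeys the same eigenvalue bounds. Both functions are rational without poles on the circle, so their coefficients decay geometrically.

### A.2 Previous work

We use three standard tools.

*Darmois–Skitovich theorem* (Kagan et al., 1973, Chapter 3). Let $\xi_1,\dots,\xi_n$ be independent. If $\sum a_i\xi_i$ and $\sum b_i\xi_i$ are independent, then every $\xi_i$ with $a_ib_i\ne0$ is Gaussian.

*Spectral factorization* (Rozanov, 1967, Chapter I). Let a real centered stationary process $\mathbf v$ have a rational spectral density that is positive definite on the unit circle. Then there is a real rational matrix $A$ such that $A$ and $A^{-1}$ are analytic on the closed unit disc and the variables $(A(L)\mathbf v_t)_l$ are orthonormal over all $t,l$.

After a rotation, $A(0)$ is lower triangular with positive diagonal. Then $(A(L)\mathbf v_t)_l$ is the standardized least squares residual of $v_{t,l}$ versus its predecessors.

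*Maximal inequality*, based on the dependence measure of Wu (2005). Let $g_t=g((\mathbf e_{t+s})_{s\in\mathbb Z})\in L^3$. Obtain $g_0^{(s)}$ from $g_0$ by replacing $\mathbf e_s$ with an independent copy. With the maximum taken over intervals $I\subseteq[-T,T]$,
$$\Big\|\max_I\Big|\sum_{t\in I}(g_t-\mathbb Eg_t)\Big|\Big\|_{L^3}\le C\sqrt T\sum_s\|g_0-g_0^{(s)}\|_{L^3}. \tag{4}$$
To see this, put $\mathcal P_s=\mathbb E[\,\cdot\mid\mathbf e_{s'},s'\le s]-\mathbb E[\,\cdot\mid\mathbf e_{s'},s'<s]$, so that $g_t-\mathbb Eg_t=\sum_s\mathcal P_{t+s}g_t$. For fixed $s$, the $\mathcal P_{t+s}g_t$ are martingale differences in $t$, with $L^3$ norm at most $\|g_0-g_0^{(s)}\|_{L^3}$. Apply the Doob and Burkholder inequalities and sum over $s$.

### A.3 Proof of Theorem 1

Let $\kappa_k=\sum_{\tau,l}(\Phi_\tau)_{lk}^2$. We claim that
$$z_{t,k}=\kappa_k^{-1}\sum_{\tau=0}^p\sum_l(\Phi_\tau)_{lk}\,e_{t+\tau,l}. \tag{5}$$
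Substituting $\mathbf e=\Phi(L)\mathbf x$ shows that the right side is a combination of the $x_{s,i}$ with $|s-t|\le p$, in which $x_{t,k}$ has coefficient one. Since $\Psi\Phi=I$, its covariance with $x_{s,i}$ is
$$\kappa_k^{-1}\sum_\tau(\Psi_{s-t-\tau}\Phi_\tau)_{ik}=\kappa_k^{-1}\,1\{(s,i)=(t,k)\}.$$
These two properties characterize the residual, which proves (5).

Suppose $k\not\Rightarrow j$. By (5), $z_{t,k}$ and $x_{s,j}$ share no non-Gaussian innovation. They are uncorrelated, so their Gaussian parts are uncorrelated and hence independent. Thus $z_{t,k}$ and $x_{s,j}$ are independent.

Suppose $k\Rightarrow j$. Choose $l\in Q$ and $\tau,\tau'$ with $(\Phi_\tau)_{lk}(\Psi_{\tau'})_{jl}\ne0$, and let $s=t+\tau+\tau'$. Both $z_{t,k}$ and $x_{s,j}$ are linear forms in finitely many independent variables, namely the innovations in (5) and the remainder of $x_{s,j}$. Both contain the non-Gaussian $e_{t+\tau,l}$. By the Darmois–Skitovich theorem, they are dependent. ∎

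### A.4 Lead coefficients and closed sets

This section concerns the fixed model $P_0$.

**Lemma 1.** *There are constants $C,r$ such that every sequence $g_h=(\Gamma_h^S)_{ab}$ satisfies*
$$\sum_{h>n}|g_h|\le C\max_{1\le i\le r}|g_{n+i}|\qquad\forall n\ge0 .$$
*If $\rho_S>0$, then $\Delta_S(n)\asymp(n+1)^{\nu_S-1}\rho_S^n$. If $\rho_S=0$, then $\Delta_S(n)>0$ exactly for $n<\nu_S$.*

*Proof.* In the partial fraction expansion of $(H_S)_{ab}$, the terms with poles in the open disc sum to $\sum_{h\ge1}g_h\zeta^{-h}$. If there are none, then $g_h=0$ for $h\ge1$.

Otherwise, let $\chi$ be the reduced denominator of this sum, of degree $r_0$. It is the minimal recurrence polynomial of $(g_h)_{h\ge1}$. The vectors $v_n=(g_{n+1},\dots,g_{n+r_0})^\top$ therefore satisfy $v_{n+1}=Jv_n$, where $J$ is the companion matrix of $\chi$. Since $\sum_n\|J^n\|<\infty$, the first claim follows, with $r$ the largest $r_0$.

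By minimality, $v_0$ is a cyclic vector of $J$. Let $\rho_0$ be the largest modulus of a root of $\chi$, and $\nu_0$ the highest multiplicity at that modulus. If $\rho_0>0$, the Jordan form gives $\|v_n\|\asymp(n+1)^{\nu_0-1}\rho_0^n$. If $\rho_0=0$, the last nonzero term is $g_{\nu_0}$. Now take the maximum over the entries. ∎

The next lemma uses the triangular whitening familiar from Geweke (1982). Its point is that for a closed set, this whitening leaves every non-Gaussian equation unchanged.

Let $A_S$ and $A_N$ be the filters of Section A.2 for $\mathbf x_S$ and $\mathbf u$. With the blocks ordered as $(S,N)$, define
$$W=\begin{pmatrix}A_S&0\\-A_NH_S&A_N\end{pmatrix},\qquad\tilde{\mathbf e}_t=W(L)\mathbf x_t=\begin{pmatrix}A_S(L)\mathbf x_{t,S}\\A_N(L)\mathbf u_t\end{pmatrix}.$$

**Lemma 2.** *Let $S$ be closed.*

1. *On the unit circle, $W$ and $\Phi$ have the same singular values.*
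2. *For $l\in Q$, the $l$-th rows of $W$ and $\Phi$ agree.*
3. *The $\tilde e_{t,l}$ are mutually independent, and they are standard Gaussian for $l\notin Q$.*
4. *The processes $\mathbf u$ and $\mathbf x_S$ are independent.*

*Proof.* Since $\mathbf u$ and $\mathbf x_S$ are uncorrelated at all lags, the $\tilde e_{t,l}$ are orthonormal. Hence $WFW^*=I$ on the circle. This gives $W^*W=\Phi^*\Phi$ and proves 1.

Neither $\Phi_{ll}$ nor $\Psi_{ll}$ vanishes identically. Closedness therefore implies
$$\Phi_{lN}\equiv0\quad(l\in Q\cap S),\qquad\Psi_{Sl}\equiv0\quad(l\in Q\cap N). \tag{6}$$

Let $l\in Q\cap S$. By (6), $e_{t,l}=\Phi_{lS}(L)\mathbf x_{t,S}$. This is a positive multiple of $x_{t,l}$ plus a combination of its predecessors in $S$. It has unit variance and is orthogonal to all predecessors. So it is the standardized residual $\tilde e_{t,l}$.

Let $l\in Q\cap N$. By (6), $e_{t,l}$ is orthogonal to the entire process $\mathbf x_S$. Projecting $\mathbf x_S$ out of the $l$-th structural equation gives $e_{t,l}=\Phi_{lN}(L)\mathbf u_t$. For a predecessor $(s,i)$ with $i\in N$, the variable $u_{s,i}$ lies in the closed span of $x_{s,i}$ and the process $\mathbf x_S$. It is therefore orthogonal to $e_{t,l}$. Again, $e_{t,l}=\tilde e_{t,l}$.

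As $F$ is nonsingular, filters of $\mathbf x$ with the same output coincide. This proves 2.

For $i\notin Q$, the variable $\tilde e_{t,i}$ is a linear filter of $\mathbf e$. It is orthogonal to all $\tilde e_{s,l}=e_{s,l}$ with $l\in Q$, so it involves only Gaussian innovations. These variables are thus jointly Gaussian, orthonormal, and independent of the non-Gaussian innovations. This proves 3.

Finally, $\mathbf x_S$ is a filter of $\tilde{\mathbf e}_S$ and $\mathbf u$ is a filter of $\tilde{\mathbf e}_N$, which proves 4. ∎

### A.5 Proof of Theorem 2

Taking $C\geq1$, it suffices for both claims to work along a subsequence on which $\sqrt T\Delta_k^j(2D)$ is bounded. Let $S$ be a closed set attaining $\Delta_k^j(2D)$. There are finitely many sets, so constants can be chosen independently of $S$.

Put $D'=\min(D,\lfloor q/4\rfloor)$. By geometric decay, $\Delta_S(2D')\le\Delta_S(2D)+O(1/T)$.

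*The rival model.* Obtain $W'$ from the Laurent series of $W$ by keeping only the powers $\zeta^s$ with $-2D'\le s\le q/2$. Negative powers occur only in $A_NH_S$, where $\zeta^{-h}$ has the coefficient $\sum_{s\ge0}A_{N,s}\Gamma^S_{h+s}$. Lemma 1 gives
$$\|W-W'\|_\circ\le C\Delta_S(2D)+O(1/T)=o(1). \tag{7}$$
By Lemma 2, the rows in $Q$ are unchanged once $q/2\ge p$.

Let $U(\zeta)=\operatorname{diag}(I_S,\zeta^{2D'}I_N)$ and $\Phi^\dagger=UW'U^{-1}$. For large $T$, this matrix has the following properties.

- It is a polynomial of degree at most $q$, and $\Phi^\dagger_{SN}\equiv0$.
- $\Phi^\dagger(0)$ is lower triangular with positive diagonal in the order $(S,N)$.
- Its determinant has no zero in the closed disc, because its diagonal blocks converge uniformly there to $A_S$ and $A_N$.
- It satisfies the norm bounds in (2). On the circle, its singular values are within $o(1)$ of those of $\Phi$, by Lemma 2 and (7). The maximum principle extends the bounds to the disc.

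Define $\mathbf x'=W'(L)^{-1}\tilde{\mathbf e}$ and $\mathbf x^\dagger=U(L)\mathbf x'$. Then $\Phi^\dagger(L)\mathbf x^\dagger=U(L)\tilde{\mathbf e}$. By Lemma 2, these innovations satisfy (A1) and the moment bound. Dividing each equation by its diagonal entry in $\Phi^\dagger(0)$ puts it in the form (1). Thus $\mathbf x^\dagger$ follows a model in $\mathcal M_T$. No edge enters $S$, so $k\notin\mathrm{AN}(j)$ in this model.

*The clocks.* Under $P_0$, delay $N$ by $D'$ and $S$ by zero. The data are
$$Y=(\mathbf x_{t,S},\mathbf x_{t-D',N})_{t=1}^T .$$
Under the rival model, delay $S$ by $D'$ and $N$ by zero. The data are $(\mathbf x'_{t-D',S},\mathbf x'_{t-2D',N})_{t=1}^T$. By stationarity, they have the law of
$$Y'=(\mathbf x'_{t,S},\mathbf x'_{t-D',N})_{t=1}^T .$$

*The divergence.* Let $\Xi=(W-W')W'^{-1}$ and $\varepsilon=\|\Xi\|_\circ$. By (7), $\varepsilon\le C\Delta_S(2D)+O(1/T)$, which is at most $1/2$ for large $T$. We have
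$$\mathbf x=W(L)^{-1}\tilde{\mathbf e},\qquad\mathbf x'=W(L)^{-1}\tilde{\mathbf e}',\qquad\tilde{\mathbf e}'=\tilde{\mathbf e}+\Xi(L)\tilde{\mathbf e}.$$
The rows of $\Xi$ in $Q$ vanish, so $\tilde{\mathbf e}'_Q=\tilde{\mathbf e}_Q$.

Let $G$ be the complement of $Q$. Each of the $dT$ coordinates of $Y$ has a coefficient sequence on $\tilde{\mathbf e}_G$, which lies in $\ell^2(\mathbb Z\times G)$. Choose an orthonormal basis $v_1,\dots,v_n$ of the span of these sequences, so $n\le dT$. Put $\xi_i=\langle v_i,\tilde{\mathbf e}_G\rangle$ and $\xi_i'=\langle v_i,\tilde{\mathbf e}'_G\rangle$. Then $Y$ and $Y'$ are obtained by applying the same map to $(\tilde{\mathbf e}_Q,\xi)$ and $(\tilde{\mathbf e}_Q,\xi')$.

Condition on the whole process $\tilde{\mathbf e}_Q$. Then $\xi\sim\mathcal N(0,I_n)$ and $\xi'\sim\mathcal N(\mu,V)$. The filter $\Xi(L)$ has operator norm $\varepsilon$ on $\ell^2$. Therefore $\mathbb E\|\mu\|^2\le n\varepsilon^2$, and the eigenvalues $\lambda_i$ of $V$ lie in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. The data processing inequality gives
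$$\mathrm{KL}(Y'\,\|\,Y)\le\tfrac12\mathbb E\|\mu\|^2+\tfrac12\sum_{i=1}^n(\lambda_i-1-\log\lambda_i)\le Cn\varepsilon^2\le CT\Delta_k^j(2D)^2+o(1).$$

Now $\mathbb E\varphi_T(Y')\le\alpha+o(1)$ and $\mathbb E\varphi_T(Y)\ge\pi_T$. Pinsker's inequality proves the first claim. Applying data processing to the decision of the test gives
$$\mathrm{KL}(Y'\,\|\,Y)\ge(1-\alpha-o(1))\log\frac1{1-\pi_T}-\log2 ,$$
which proves the second. ∎

### A.6 Proof of Theorem 3

Until the last paragraph, all bounds depend only on $d$, $M$ and $\eta$.

*Memory.* By Bernstein's inequality and the maximum principle, the derivative of $\Phi$ has norm at most $qM|\zeta|^{q}$ for $|\zeta|\ge1$. For $1\le|\zeta|\le1+1/(6M^2q)$, it follows that $\|\Phi(\zeta)-\Phi(\zeta/|\zeta|)\|\le1/(2M)$. Hence $\|\Psi(\zeta)\|\le2M$ there. Cauchy's estimate gives $\|\Psi_\tau\|\le2M(1+1/(6M^2q))^{-\tau}$, and so
$$\sum_\tau\big(\|\Psi_\tau\|+\|\Phi_\tau\|\big)=O(q),\qquad\sum_{\tau>m/2}\|\Psi_\tau\|=O(T^{-3}). \tag{8}$$
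In particular, covariances of $\mathbf x$ at lags beyond $m$ are $O(T^{-3})$.

*Sample averages.* Let $U$ and $V$ be any of the processes $x_{\cdot,a}$ or $z_{\cdot,a}$. Their innovation coefficients have absolute sum $O(q)$, by (5), (8) and $\kappa_a\ge M^{-2}$.

For $g_t=U_tV_{t+h}$, Hölder's inequality and the sixth moments bound the sum on the right of (4) by $O(q^2)$. For $g_t=\exp(i\theta U_t+i\theta'V_{t+h})$, the bound is $O(q)(|\theta|+|\theta'|)$. Taking a maximum over $|h|\le3T$ costs a factor $O(T^{1/3})$ in $L^3$. Thus
$$\Big\|\max_{h,I}\frac1T\Big|\sum_{t\in I}(g_t-\mathbb Eg_t)\Big|\Big\|_{L^3}=\tilde O(T^{-1/6}), \tag{9}$$
with an extra factor $|\theta|+|\theta'|$ in the second case. Because (9) is simultaneous in $h$ and $I$, it also covers shifts and intervals chosen from the data.

*Alignment.* For large $T$, each average in step 1 of Algorithm 1 has at least $\eta T/2$ terms. With probability tending to one, all of them are within $T^{-1/7}/2$ of their means. We work on this event.

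A joined pair has covariance at least $T^{-1/7}/2$ in absolute value at the selected shift. By (8), $|\hat h_{ab}-(\delta_b-\delta_a)|\le m$. Summing along paths gives
$$|\hat o_{ab}-(\delta_b-\delta_a)|\le(d-1)m .$$
For series $b,b'$ in different components,
$$|\mathbb E[x_{t,b}x_{t+s,b'}]|\le2T^{-1/7}\qquad\text{for }|s|\le m. \tag{10}$$

From now on, index by true time. The regressors for $x_{t,a}$ include all other $x_{t+s,b}$ with $b\in\mathcal C(a)$ and $|s|\le m$. All regressors have $|s|\le2dm$. Every series is observed at the true times $1,\dots,T-D$, so the regression uses an interval of length at least $\eta T/2$. Let $X$ be its design matrix, which has $O(m)$ columns. By (9), $\|(X^\top X)^{-1}\|=O_p(1/T)$.

*Residuals.* Recall that $z_{t,a}$ is a combination of the $x_{t+s,b}$ with $|s|\le p$. Split it as $z_t^{\rm in}+z_t^{\rm out}$ according to whether $b\in\mathcal C(a)$, with coefficient vectors $w^{\rm in}$ and $w^{\rm out}$.

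The following population calculation holds for each fixed value of $\mathcal C(a)$ that satisfies (10). Since $\mathbb E z_{t,a}^2\le M^2$, we have $\|w^{\rm in}\|\le M^2$. The residual $z_{t,a}$ is orthogonal to $z_t^{\rm out}$, and $2p\le m$. Hence
$$M^{-2}\|w^{\rm out}\|^2\le\mathbb E[(z_t^{\rm out})^2]=-\mathbb E[z_t^{\rm in}z_t^{\rm out}]\le\tilde O(T^{-1/7})\|w^{\rm out}\| .$$
So $\|w^{\rm out}\|=\tilde O(T^{-1/7})$. By (9), the sample vector satisfies $\|\mathbf z^{\rm out}\|/\sqrt T=\tilde O_p(T^{-1/7})$.

Let $\Pi$ project onto the columns of $X$. As $x_{t,a}-z_t^{\rm in}$ is a combination of regressors, $\hat{\mathbf z}_a=(I-\Pi)(\mathbf z_a-\mathbf z^{\rm out})$. All regressors are uncorrelated with $z_{t,a}$, so (9) gives
$$\|\Pi\mathbf z_a\|^2\le\|X^\top\mathbf z_a\|^2\,\|(X^\top X)^{-1}\|=\tilde O_p(T^{2/3}).$$
Consequently,
$$\|\hat{\mathbf z}_a-\mathbf z_a\|/\sqrt T\le\big(\|\Pi\mathbf z_a\|+\|\mathbf z^{\rm out}\|\big)/\sqrt T=\tilde O_p(T^{-1/7}). \tag{11}$$

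*Dependence.* The function $v\mapsto e^{i\theta v}$ is $|\theta|$-Lipschitz. Replacing $\hat z$ by $z$ therefore changes every $(n_h/T)\hat R_{ab,h}$ by at most twice the left side of (11).

Next, replace the three empirical characteristic functions by their means. By (9), integrated over $\theta,\theta'$, this costs $\tilde O_p(T^{-1/6})$ simultaneously in $h$. Thus
$$\hat R_{ab}=\max_{|h|\le D+m}\frac{n_h}T\,R\big(z_{0,a},x_{h+\delta_a-\delta_b,b}\big)+\tilde O_p(T^{-1/7}).$$

If $a\not\Rightarrow b$, the maximum is zero by Theorem 1. If $a\Rightarrow b$ in $P_0$, then $R(z_{0,a},x_{s,b})>0$ for some fixed $s$. For large $T$, the shift $h=s+\delta_b-\delta_a$ is included in the maximum and has $n_h\ge\eta T/2$. ∎

### A.7 Proof of Theorem 4

*The lead regression.* Suppose $D\le m$. In observed time, (3) reads
$$y_{t,a}=\sum_{b\in S}\sum_h\gamma_{ab,h}\,y_{t+h,b}+u_{t-\delta_a,a},\qquad\gamma_{ab,h}=(\Gamma^S_{h+\delta_a-\delta_b})_{ab}. \tag{12}$$
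We need this equation in two situations.

1. The model is in $\mathcal M_T$ and no edge enters $S$. Then $H_S=-\Psi_{NN}\Phi_{NS}$ and $\mathbf u=\Psi_{NN}(L)\mathbf e_N$, while $\mathbf x_S$ is a filter of $\mathbf e_S$.
2. The model is $P_0$ and $S$ is closed.

In both situations, $\mathbf u$ is independent of $\mathbf x_S$; in the second, this is Lemma 2. Also $\sum_{|h|>m}\|\Gamma_h^S\|=O(T^{-2})$, by (8) in the first situation and by geometric decay in the second.

The design matrix $X$ in step 2 of Algorithm 2 is a function of $\mathbf x_S$. By (9), the event $\|(X^\top X)^{-1}\|\le2M^2/T$ has probability tending to one. On this event,
$$\hat\gamma^S_{ab,h}=\gamma_{ab,h}+\omega_{ab,h}+O_p(T^{-2}), \tag{13}$$
simultaneously for all coefficients. Here $\omega$ collects the entries of $(X^\top X)^{-1}X^\top\mathbf u_a$, and the remainder comes from the terms $|h|>2m$ in (12). Given $\mathbf x_S$, each $\omega_{ab,h}$ is centered with variance at most $M^2\|(X^\top X)^{-1}\|\le2M^4/T$.

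*Error control.* A false discovery for target $j$ requires rejecting $S_j=\mathrm{AN}(j)\cup\{j\}$. There are at most $d$ such sets. No edge enters them, so they are closed. By Theorem 3, step 1 rejects one of them with probability $o(1)$, uniformly.

For step 2, (12) shows that $\gamma_{ab,D+i}=0$ for $i\ge1$, since $D+i+\delta_a-\delta_b\ge1$. Each set has at most $d^2/4$ pairs $(a,b)$. Apply Chebyshev's inequality to $\omega$ in (13), at half the critical value. The total probability of a false rejection is at most
$$\frac{d^3}4\sum_{i\ge1}\frac{8M^4}{c_\alpha^2i^2}+o(1)=\frac{\pi^2}{12}\alpha+o(1)\le\alpha+o(1).$$

*Power.* Fix $S$ with $j\in S$ and $k\notin S$. If $S$ is not closed, step 1 rejects it with probability tending to one, by Theorem 3.

If $S$ is closed, then $\sqrt T\Delta_S(2D)\to\infty$. Geometric decay forces $D=O(\log T)$, so step 2 is carried out for large $T$. Choose $(a,b)$ attaining $\Delta_S(2D)$ and put $n=D+\delta_a-\delta_b\in[0,2D]$. By (12) and Lemma 1,
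$$\max_{1\le i\le r}|\gamma_{ab,D+i}|\ge\frac1C\sum_{h>n}|(\Gamma_h^S)_{ab}|\ge\frac{\Delta_S(2D)}C .$$
For these $r$ coefficients, the critical values and the estimation errors in (13) are of order $T^{-1/2}$. Hence $S$ is rejected with probability tending to one, uniformly in $\delta$. There are finitely many sets $S$, which completes the proof. ∎

### A.8 Proofs of Theorem 5 and Proposition 1

*Theorem 5.* The criterion follows from Theorems 2 and 4. In case (a), $\Delta_k^j=\infty$. In case (c), Lemma 1 shows that $\Delta_k^j(n)>0$ exactly for the finitely many $n<\nu$.

In case (b), Lemma 1 gives $\Delta_k^j(n)\asymp(n+1)^{\nu-1}\rho^n$. Let $D_T^*$ be the fraction in the statement. Then
$$\sqrt T\,\Delta_k^j(2D_T)\asymp\Big(\frac{D_T+1}{\log T}\Big)^{\nu-1}\rho^{-2(D_T^*-D_T)} .$$
This is bounded along any subsequence on which $D_T^*-D_T$ is bounded above. If $D_T^*-D_T\to\infty$, it diverges. Indeed, for $D_T\ge D_T^*/2$ the first factor is bounded below, and otherwise the second factor is at least $T^{1/4}$. ∎

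*Proposition 1.* For (i), let $S$ be closed and put $K=Q\cap N$. By (6) and the assumption on the edges, $\Phi_{S,N\setminus K}\equiv0$ and $\Psi_{SK}\equiv0$. The $(S,K)$ block of $\Phi\Psi=I$ therefore reads $\Phi_{SK}\Psi_{KK}\equiv0$. Since $\Psi_{KK}(0)$ is triangular with positive diagonal, $\Phi_{SK}\equiv0$. So no edge enters $S$, and every closed set containing $j$ contains $\mathrm{AN}(j)$.

For (ii), the stated condition gives $k\Rightarrow j$ directly. Conversely, the first link of a chain $k\Rightarrow\cdots\Rightarrow j$ provides an $l\in Q\cap(\mathrm{AN}(j)\cup\{j\})$ that equals $k$ or is a child of $k$. ∎
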